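# On the Expressive Power of Ideal and Max-Deterministic Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alfano, Greco, Parisi and Trubitsyna matched six argumentation semantics with six kinds of partial stable models of logic programs. The expressive power of five of them has long been known. This paper studies the sixth, the ideal semantics, whose counterpart is the max-deterministic model.

Ideal acceptance is $\Theta_2^p$-complete under randomized reductions, so one would expect it to express every NP query. We prove that, for function-free programs on unordered finite databases, it expresses 3-colourability if and only if NP = coNP. In the same setting, it expresses all queries of a class closed under polynomial-time many-one reductions if and only if that class is contained in coNP. On ordered databases it captures $\Theta_2^p$ exactly when ideal acceptance is NP-hard under deterministic many-one reductions. Such hardness holds under a standard circuit hypothesis and fails relative to an oracle. With function symbols, the semantics defines exactly the sets of natural numbers that are $\Sigma^1_1$ in Kleene's $\mathcal O$.

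**Keywords:** abstract argumentation, ideal semantics, partial stable models, expressive power

## 1 Introduction

An abstract Argumentation Framework (AF) describes a dispute by a set of arguments and an attack relation (Dung 1995). Most semantics assign several extensions to a framework, one for each defensible position. When a single answer is required, the usual choices are the grounded extension and the less cautious *ideal* extension, which is the largest defensible position that no defensible position attacks (Dung et al. 2007; see also Alferes et al. 1993).

**Example 1.** Consider the planning of a seminar, with arguments $\tt a$ (use room A), $\tt b$ (use room B), $\tt c$ (there is no room), $\tt d$ (announce the seminar), $\tt e$ (invite the speaker), and a self-contradictory objection $\tt f$ to the invitation. Arguments $\tt a$ and $\tt b$ attack each other and $\tt c$, which attacks $\tt d$. Arguments $\tt e$ and $\tt f$ attack each other, and $\tt f$ attacks itself.

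The grounded extension is empty, the preferred extensions are $\{\tt a,d,e\}$ and $\{\tt b,d,e\}$, and the ideal extension is $\{\tt e\}$. Argument $\tt e$ is accepted because it defends itself and no defensible objection exists. Argument $\tt d$ is left out because defending it requires a choice of room. □

Alfano et al. (2020) translate nine kinds of AF-based frameworks into logic programs, so that complete extensions become Partial Stable Models (PSMs). Their Proposition 1 then matches five further semantics with subsets of the PSMs. In particular, it matches the ideal extension with the *max-deterministic* model of Greco and Saccà (1999).

This connects two lines of research. Greco and Saccà studied which database queries the max-deterministic model expresses, and showed that it can express problems with unique solutions. Dunne (2009) studied the complexity of ideal acceptance. He proved it coNP-hard, and $\Theta_2^p$-complete under *randomized* reductions. To our knowledge, two questions have remained open: whether the semantics expresses the queries of $\Theta_2^p$, or even those of NP, and whether Dunne's reduction can be made deterministic.

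**Contributions.** We prove the following.

- On unordered finite databases, coNP is the largest class closed under polynomial-time many-one reductions all of whose queries are expressible by function-free programs (Theorem 2). This needs no hypothesis.
- In that setting, 3-colourability is expressible if and only if NP = coNP (Theorem 3). Hence, unless NP = coNP, no stratified program without an order reduces 3-colourability to ideal acceptance.
- On ordered databases, capturing $\Theta_2^p$ is equivalent to making Dunne's result deterministic. Known derandomization results give both under a circuit hypothesis (Theorem 4). No relativizing proof can give them outright (Theorem 5).
- With function symbols, the definable sets of natural numbers are exactly those that are $\Sigma^1_1$ in $\mathcal O$ (Theorem 6).

**The six semantics.** Table 1 recalls the queries expressed on finite databases under the other five semantics (Van Gelder 1993; Schlipf 1995; Saccà 1997). Whenever reasoning under one of them is intractable, it captures its complexity class without an order, since an order can be guessed. Unless NP = coNP, the ideal semantics is the exception.

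| Extensions | PSMs | Credulous | Sceptical |
|---|---|---|---|
| grounded | well-founded | fixpoint | fixpoint |
| complete | all | NP | fixpoint |
| stable | total | NP | coNP |
| preferred | maximal | NP | $\Pi_2^p$ |
| semi-stable | least-undefined | $\Sigma_2^p$ | $\Pi_2^p$ |

*Table 1. Known expressive power on finite databases.*

## 2 Preliminaries

We recall frameworks, programs and queries, in this order. All proofs are in Appendix A.

### 2.1 Argumentation Frameworks

An AF is a pair $\Delta=\langle A,\Omega\rangle$ with $\Omega\subseteq A\times A$. For $S\subseteq A$, let $Def(S)$ be the set of arguments attacked by $S$, and let $Acc(S)$ be the set of arguments whose attackers all lie in $Def(S)$. A set $S$ disjoint from $Def(S)$ is *admissible* if $S\subseteq Acc(S)$, and *complete* if $S=Acc(S)$. The *preferred* extensions are the maximal complete ones. The *ideal* extension is the greatest complete extension contained in all of them.

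*Ideal acceptance* asks whether a given argument belongs to the ideal extension of a given finite AF.

### 2.2 Partial Stable Models

Let $P$ be a ground normal program and $T$ a set of atoms. Delete the rules that contain some $\neg a$ with $a\in T$, and erase the remaining negative literals. The least model of the result is denoted by $\Gamma(T)$. The operator $\Gamma$ reverses inclusion, so $\Gamma^2$ preserves it.

We identify a PSM (Saccà and Zaniolo 1990) with its set of true atoms. Thus $T$ is a PSM if $T=\Gamma^2(T)$ and $T\subseteq\Gamma(T)$. Its false atoms are those outside $\Gamma(T)$. The *max-deterministic model* $\mathcal{MD}(P)$ is the greatest PSM contained in all maximal PSMs.

We call $T$ *admissible* if $T\subseteq\Gamma(T)\cap\Gamma^2(T)$, and put
$$Safe(P)=\bigcap\{\Gamma(T)\mid T\text{ is admissible}\}.$$
Every admissible set extends to a PSM, so these are the atoms that are false in no PSM.

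Two standard facts are used throughout.

- **Equations.** Order the truth values by false < undec < true. In a PSM, the value of an atom is the maximum, over its rules, of the minimum value of a body literal. Conversely, if positive dependency is well-founded, every solution of these equations is a PSM.
- **Splitting.** Suppose that $R$ has a total well-founded model and mentions no predicate defined by $P$. Then the PSMs of $R\cup P$ are those of $P$ with that model added as facts (Eiter et al. 1997).

The complete extensions of an AF are the PSMs of the rules $a\leftarrow\bigwedge_{(b,a)\in\Omega}\neg b$ (Wu et al. 2009). They therefore correspond, preserving inclusion, to the PSMs of the fixed program
$$acc(X)\leftarrow arg(X),\neg\mathit{def}(X)\qquad\quad \mathit{def}(X)\leftarrow att(Y,X),acc(Y).\tag{1}$$

### 2.3 Queries

A *database* is a finite relational structure, and a *query* is a class of databases closed under isomorphism. Until Section 5, programs are finite and function-free. They may use equality and constants, the latter being distinct from the database elements. Database predicates do not occur in heads. We write $P_D$ for the ground instantiation of $P$ together with the facts of $D$.

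A query $Q$ is *expressible* if there are a program $P$ and a propositional atom $g$ such that, for all $D$,
$$D\in Q\iff g\in\mathcal{MD}(P_D).$$

A *complexity class* is a set of languages closed under polynomial-time many-one reductions. A query belongs to it if its set of encodings does, every string being taken to encode some database. The class $\Theta_2^p$ is polynomial time with logarithmically many NP queries, or equivalently with nonadaptive NP queries (Buss and Hay 1991).

The next proposition is known in substance (Greco and Saccà 1999; Dunne 2009).

**Proposition 1.** *For every ground program $P$, the model $\mathcal{MD}(P)$ is the union of the admissible subsets of $Safe(P)$. Every coNP query is expressible, and every expressible query is in $\Theta_2^p$.*

A *declarative reduction* is a many-one reduction between queries computed by a program whose well-founded model is always total. The program defines the new domain, as a set of tuples of fixed length, and the new relations. Stratified programs are of this kind, and so are the usual gadget reductions that do not number their input.

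## 3 Unordered Databases

In this section we present graphs in a form on which the max-deterministic semantics has only the power of coNP. Each bit of the adjacency matrix is hidden in a small system of parity equations, following Cai et al. (1992). We write $[n]=\{1,\dots,n\}$.

**Definition 1.** Let $n\ge1$ and $r\ge2$. A *site* is a pair $(p,v)$ with $p\in[n]^2$ and $v\in[r]$. A *charge* is a map $c$ from sites to $\mathbb F_2$. The system $S_c$ over $\mathbb F_2$ has the following equations, for $p\in[n]^2$ and $v,w\in[r]$:
$$o=0,\qquad y_{p,v,v}=0,\qquad y_{p,v,w}+y_{p,w,v}=0\quad(v\ne w),$$
$$s_{p,v,0}=0,\qquad s_{p,v,w}+s_{p,v,w-1}+y_{p,v,w}=0,$$
$$s_{p,1,r}+z_p=c(p,1),\qquad s_{p,v,r}=c(p,v)\quad(v>1).$$
Each equation is put in the form $x_1+x_2+x_3=d$ by padding with the variable $o$.

For a digraph $H\subseteq[n]^2$, let $c_H(p,v)=1$ if $v=1$ and $p\in H$, and let $c_H(p,v)=0$ otherwise. Summing the last line over $v$ shows that $S_{c_H}$ forces $z_p=1$ for $p\in H$ and $z_p=0$ for $p\notin H$. Setting all other variables to zero gives a solution.

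**Example 2.** Let $r=3$, fix $p$, and put $b=c_H(p,1)$. After eliminating the partial sums, the equations for $p$ read
$$y_{12}+y_{13}+z=b,\qquad y_{12}+y_{23}=0,\qquad y_{13}+y_{23}=0.$$
Together they give $z=b$. Exchanging the two values of $y_{12}$ moves $b$ from the first equation to the second, so no single equation reveals it. □

**Definition 2.** Add variables $u_{i,e}$ for $i\in[n]$ and $e\in[3]$. The elements of the database $D_c$ are the points $i\in[n]$ and the *literals* $(x,b)$, where $x$ is a variable and $b\in\mathbb F_2$. Its relations are:

- $Opp$, which holds between the two literals of each variable;
- $Lin$, which contains, for each equation $x_1+x_2+x_3=d$, all triples $((x_1,b_1),(x_2,b_2),(x_3,b_3))$ with $b_1+b_2+b_3\ne d$;
- $Col$, which contains all triples $((u_{i,1},0),(u_{i,2},0),(u_{i,3},0))$ and $((z_{(i,j)},1),(u_{i,e},1),(u_{j,e},1))$;
- $Out$, which contains all triples $(i,j,(z_{(i,j)},1))$.

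We write $D_r(H)$ for $D_{c_H}$.

Read the literal $(x,b)$ as "$x=b$", and read the triples of $Lin\cup Col$ as forbidden combinations. Some assignment avoids all of them in $D_r(H)$ if and only if $H$ is 3-colourable. Moreover, $H$ can be recovered from $D_r(H)$ by Gaussian elimination.

The following theorem is the main technical result.

**Theorem 1.** *Let $P$ be a program and $g$ a propositional atom. Let $r\ge4$ exceed the arity of every predicate and the number of variables in every rule. Then $\{H\mid g\in\mathcal{MD}(P_{D_r(H)})\}$ is in coNP.*

The proof uses symmetries that the input does not have. Exchanging values along cycles of the parity systems gives a group $G$ of automorphisms. The program acts on $G$-invariant sets of atoms in the same way for every $H$, including the edgeless graph. For that graph, all permutations of $[n]$ are automorphisms too. This leaves only a bounded number of candidates for an admissible set containing the max-deterministic model. Given such a set, the model is determined monotonically by coNP information.

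Theorem 1 identifies the complexity classes that the semantics covers.

**Theorem 2.** *For every language $L$ there is a query $Q_L$, equivalent to $L$ under polynomial-time many-one reductions, that is expressible if and only if $L\in{\rm coNP}$. Hence all queries of a complexity class $\mathcal C$ are expressible if and only if $\mathcal C\subseteq{\rm coNP}$.*

For instance, although the semantics can test uniqueness of solutions, it expresses all queries of the unambiguous class UP only if UP ⊆ coNP. The limitation also applies to natural queries.

**Theorem 3.** *The following are equivalent:*

1. *NP = coNP;*
2. *3-colourability is expressible;*
3. *every NP query is expressible;*
4. *the expressible queries are exactly the $\Theta_2^p$ queries;*
5. *the expressible queries are closed under complement.*

Let $P_\Delta$ be the program that Alfano et al. (2020) associate with a framework $\Delta$ of any of their nine kinds, and take its PSMs as the complete extensions. Supports and recursive interactions do not remove the obstacle.

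**Corollary 1.** *Unless NP = coNP, there is no declarative reduction from 3-colourability to ideal acceptance in AFs, or in frameworks $\Delta$ of any of these kinds for which $P_\Delta$ has no positive cycle.*

## 4 Ordered Databases

An *ordered* database has a distinguished linear order on its elements. It has no nontrivial automorphism, so the argument above does not apply. Here the two questions of the introduction coincide.

**Theorem 4.** *The following are equivalent, hardness being under deterministic polynomial-time many-one reductions:*

1. *on ordered databases, the expressible queries are exactly the $\Theta_2^p$ queries;*
2. *ideal acceptance is NP-hard;*
3. *ideal acceptance is $\Theta_2^p$-hard.*

*They hold if some language in ${\rm DTIME}(2^{O(n)})$ requires SAT-oracle circuits of size $2^{\varepsilon n}$, for some $\varepsilon>0$ and all large $n$.*

The last statement combines Dunne's use of unique satisfiability with the derandomization of Klivans and van Melkebeek (2002). Under this hypothesis and NP ≠ coNP, 3-colourability is expressible with an order and inexpressible without one.

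The reduction from unique satisfiability also has a consequence for Section 3.

**Corollary 2.** *Unless ${\rm NP}\subseteq{\rm coNP/poly}$, there is no complexity class whose queries on unordered databases are exactly the expressible ones.*

We next show that a relativizing argument cannot remove the hypothesis of Theorem 4.

**Definition 3.** An *AF with oracle* $A\subseteq\{0,1\}^*$ is a finite set of nodes, each with an equation. An ordinary node takes the minimum of the negated values of its attackers. An oracle node has a list of input nodes. It is undec if some input is undec, and otherwise tells whether the string on its inputs is in $A$.

A labelling is *admissible* if every node labelled true or false satisfies its equation. Two labellings *contradict* each other if some node is true in one and false in the other. The *ideal labelling* is the join of the admissible labellings that no admissible labelling contradicts.

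Deciding more inputs never changes a decided value of an equation, so the ideal labelling is admissible. Without oracle nodes, its true nodes form the ideal extension. Oracle nodes allow a framework to evaluate oracle circuits, as a relativized reduction would require.

**Theorem 5.** *There are an oracle $A$ and a language in ${\rm NP}^A$ that has no deterministic polynomial-time many-one reduction, even one querying $A$, to ideal acceptance in AFs with oracle $A$.*

## 5 Programs with Function Symbols

We now allow function symbols and represent natural numbers by numerals. A finite program $P$ *defines* the set $\{n\mid q(n)\in\mathcal{MD}(P)\}$ for each unary predicate $q$. Under the well-founded and the sceptical stable semantics, the definable sets are the $\Pi^1_1$ sets (Schlipf 1995).

Recall that Kleene's $\mathcal O$ is $\Pi^1_1$-complete. A set is in $\Sigma^1_1(\mathcal O)$ if it has a $\Sigma^1_1$ definition with parameter $\mathcal O$. This class properly contains the Boolean combinations of $\Pi^1_1$ sets (Sacks 1990).

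**Theorem 6.** *A set of natural numbers is defined by the max-deterministic model of a finite program with function symbols if and only if it is in $\Sigma^1_1(\mathcal O)$. The ideal extension of every computable AF is in $\Sigma^1_1(\mathcal O)$, and for some computable AF it is complete for this class.*

The obstacle of Section 3 disappears because an existential statement can now be witnessed by an infinite chain of defenders. Different chains need not conflict, so none has to be chosen.

## 6 Discussion and Future Work

The ideal semantics can use the non-existence of a counterargument freely, but it can use an existence statement only through an uncontested witness. Theorems 2 and 3 show that, unless NP = coNP, no encoding gets around this on unordered databases. This contrasts with the five semantics of Table 1.

The closest techniques come from finite model theory. Dawar et al. (1995) use invariance under automorphisms to limit implicit definability. Dawar et al. (1998) use the small number of types in unordered sets to limit logics with NP quantifiers. Such sets carry only logarithmically many bits, so that method leads to collapses of exponential classes. Parity gadgets are due to Cai et al. (1992), and Atserias et al. (2009) present them as linear systems. They do not suffice by themselves here, since the semantics expresses every coNP query and hence tells the gadgets apart. The new step is to bound the model by an admissible set transported from a more symmetric database. The oracle of Theorem 5 is modelled on that of Blass and Gurevich (1982) for unique satisfiability.

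For infinite frameworks, Andrews and San Mauro (2024) study the admissible, stable and complete semantics, and Xu and Luo (2026) study the grounded and preferred semantics of finitary AFs. Theorem 6 adds the ideal semantics of arbitrary computable AFs.

We have not settled Dunne's question unconditionally, and by Theorem 4 the same holds for the ordered case. It would also be useful to know whether Theorem 3 survives on rigid unordered databases, or in the presence of aggregates.

## References

Alfano, G., Greco, S., Parisi, F., and Trubitsyna, I. 2020. On the semantics of abstract argumentation frameworks: A logic programming approach. *Theory Pract. Log. Program.* 20(5). arXiv:2008.02550.

Alferes, J. J., Dung, P. M., and Pereira, L. M. 1993. Scenario semantics of extended logic programs. In *Proc. LPNMR*.

Andrews, U. and San Mauro, L. 2024. On computational problems for infinite argumentation frameworks: The complexity of finding acceptable extensions. In *Proc. NMR*.

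Atserias, A., Bulatov, A., and Dawar, A. 2009. Affine systems of equations and counting infinitary logic. *Theor. Comput. Sci.* 410.

Blass, A. and Gurevich, Y. 1982. On the unique satisfiability problem. *Inf. Control* 55.

Buss, S. R. and Hay, L. 1991. On truth-table reducibility to SAT. *Inf. Comput.* 91.

Cai, J.-Y., Fürer, M., and Immerman, N. 1992. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12.

Dantsin, E., Eiter, T., Gottlob, G., and Voronkov, A. 2001. Complexity and expressive power of logic programming. *ACM Comput. Surv.* 33.

Dawar, A., Gottlob, G., and Hella, L. 1998. Capturing relativized complexity classes without order. *Math. Log. Q.* 44.

Dawar, A., Hella, L., and Kolaitis, P. G. 1995. Implicit definability and infinitary logic in finite model theory. In *Proc. ICALP*.

Dung, P. M. 1995. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artif. Intell.* 77.

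Dung, P. M., Mancarella, P., and Toni, F. 2007. Computing ideal sceptical argumentation. *Artif. Intell.* 171.

Dunne, P. E. 2009. The computational complexity of ideal semantics. *Artif. Intell.* 173.

Eiter, T., Leone, N., and Saccà, D. 1997. On the partial semantics for disjunctive deductive databases. *Ann. Math. Artif. Intell.* 19.

Fagin, R. 1974. Generalized first-order spectra and polynomial-time recognizable sets. In *Complexity of Computation*.

Garey, M. R., Johnson, D. S., and Stockmeyer, L. 1976. Some simplified NP-complete graph problems. *Theor. Comput. Sci.* 1.

Greco, S. and Saccà, D. 1999. Complexity and expressive power of deterministic semantics for DATALOG¬. *Inf. Comput.* 153.

Klivans, A. R. and van Melkebeek, D. 2002. Graph nonisomorphism has subexponential size proofs unless the polynomial-time hierarchy collapses. *SIAM J. Comput.* 31.

Saccà, D. 1997. The expressive powers of stable models for bound and unbound DATALOG queries. *J. Comput. Syst. Sci.* 54.

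Saccà, D. and Zaniolo, C. 1990. Stable models and non-determinism in logic programs with negation. In *Proc. PODS*.

Sacks, G. E. 1990. *Higher Recursion Theory*. Springer.

Schlipf, J. S. 1995. The expressive powers of the logic programming semantics. *J. Comput. Syst. Sci.* 51.

Valiant, L. G. and Vazirani, V. V. 1986. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.* 47.

Van Gelder, A. 1993. The alternating fixpoint of logic programs with negation. *J. Comput. Syst. Sci.* 47.

Wu, Y., Caminada, M., and Gabbay, D. M. 2009. Complete extensions in argumentation coincide with 3-valued stable models in logic programming. *Studia Logica* 93.

Xu, J. and Luo, J. 2026. Complexity of grounded semantics and preferred semantics in finitary argumentation frameworks. arXiv:2610.12008.

## Appendix A: Proofs

**Proposition 1.** *$\mathcal{MD}(P)$ is the union of the admissible subsets of $Safe(P)$, and the expressible queries lie between coNP and $\Theta_2^p$.*

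*Proof.* We prove the first statement in a more general form, needed for Theorem 1. Let $G$ be a group of permutations of the atoms that commute with $\Gamma$. Let $Safe_G$ be the intersection of the sets $\Gamma(T)$ over all $G$-invariant admissible $T$. Let $I_G$ be the union of the $G$-invariant admissible subsets of $Safe_G$.

**Lemma A.1.** *$I_G$ is admissible and contains $\mathcal{MD}(P)$, with equality if $G$ is trivial.*

*Proof.* Call two admissible sets $T,T'$ *compatible* if $T'\subseteq\Gamma(T)$. This is symmetric, since it gives $T\subseteq\Gamma^2(T)\subseteq\Gamma(T')$.

The union $U$ of a pairwise compatible family is admissible. Indeed, for each member $T$ we have $U\subseteq\Gamma(T)$, and hence $T\subseteq\Gamma^2(T)\subseteq\Gamma(U)$. Also $T\subseteq\Gamma^2(T)\subseteq\Gamma^2(U)$. It follows that $I_G$ is admissible. Chains are pairwise compatible, so by Zorn's lemma every admissible set lies in a maximal one. If $T$ is admissible, then so is its superset $\Gamma^2(T)$. Thus the maximal admissible sets are the maximal PSMs.

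Let $I$ be $I_G$ for the trivial group. It is compatible with each maximal PSM, and so is contained in each. Conversely, suppose that an admissible $T$ is contained in every maximal PSM. Any admissible $T'$ lies in some maximal PSM $M$, and then $T\subseteq M\subseteq\Gamma(M)\subseteq\Gamma(T')$. Hence $T\subseteq Safe(P)$, and so $T\subseteq I$.

Thus $I$ is the greatest admissible set contained in all maximal PSMs. Since $\Gamma^2(I)$ is another such set, $I$ is a PSM, and $I=\mathcal{MD}(P)$. Finally, $I$ is defined from $\Gamma$ alone, so it is $G$-invariant. As $I\subseteq Safe(P)\subseteq Safe_G$, we get $I\subseteq I_G$. □

For a set $X$ of atoms, let $Core(X)$ be the greatest $T\subseteq X$ with $T\subseteq\Gamma^2(T)$. It is monotone in $X$. For finite programs it is computed in polynomial time by iterating $T\mapsto T\cap\Gamma^2(T)$ from $X$.

*Upper bound.* Let $C$ be the union of all admissible sets, and let $T=Core(C\cap Safe(P))$. Clearly $\mathcal{MD}(P)\subseteq T$. For every admissible $T'$ we have $T\subseteq\Gamma(T')$, so $T'\subseteq\Gamma(T)$. Hence $T\subseteq C\subseteq\Gamma(T)$. Thus $T$ is admissible, and equals $\mathcal{MD}(P)$. Both $C$ and $Safe(P)$ can be computed with nonadaptive NP queries.

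*Lower bound.* By Fagin (1974), the complement of a coNP query is defined by a sentence $\exists\bar S\,\varphi$ with $\varphi$ first-order. For each guessed relation $S$, take the rules $S(\bar X)\leftarrow\neg S'(\bar X)$ and $S'(\bar X)\leftarrow\neg S(\bar X)$, with variables restricted to database elements. Evaluate $\varphi$ by nonrecursive rules, with one predicate for each subformula, and add
$$ok\leftarrow\varphi,\neg g\qquad\quad g\leftarrow\neg ok.$$
If some $\bar S$ satisfies $\varphi$, it gives a PSM in which $g$ is false. Otherwise $\varphi$ is true in no PSM, since a formula true in three-valued logic stays true when undecided inputs are decided. Then $g$ is false in no PSM. As $\{g\}$ is admissible, $g$ belongs to the max-deterministic model. □

---

**Theorem 1.** *If $r\ge4$ exceeds all arities and the number of variables in each rule, then $\{H\mid g\in\mathcal{MD}(P_{D_r(H)})\}\in{\rm coNP}$.*

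*Proof.* Fix $n$. All databases $D_c$ have the same elements, and hence the same ground atoms. Let $\Gamma_c$ be the operator of $P_{D_c}$. The literals of $y_{p,v,w}$ and $s_{p,v,w}$ *belong* to the site $(p,v)$. Other elements, and the constants of $P$, belong to no site. Every ground atom and every ground rule involves fewer than $r$ sites.

A *link* is a pair $(p,\{v,w\})$ with $v\ne w$. It joins the sites $(p,v)$ and $(p,w)$. For a map $F$ from links to $\mathbb F_2$, write $F_p(v,w)$ for its value on this link, put $F_p(v,v)=0$, and define the charge
$$\partial F(p,v)=\sum_{w\in[r]}F_p(v,w).$$
Let $F$ act on elements by
$$(y_{p,v,w},b)\mapsto\big(y_{p,v,w},\,b+F_p(v,w)\big),\qquad (s_{p,v,w},b)\mapsto\Big(s_{p,v,w},\,b+\sum_{w'\le w}F_p(v,w')\Big),$$
fixing all other elements and all constants. These maps commute, are their own inverses, and preserve sites. Inspection of the equations shows that $F$ is an isomorphism from $D_c$ to $D_{c+\partial F}$. Hence
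$$G=\{F\mid\partial F=0\}$$
acts by automorphisms on every $D_c$. We need three observations about a set $X$ of fewer than $r$ sites.

(a) *If $c$ and $c'$ agree on $X$, then $D_c$ and $D_{c'}$ have the same facts whose sites lie in $X$.* Only one equation depends on $c(p,v)$, and each of its triples contains a literal of the site $(p,v)$.

(b) *For every $c$ there is an $F$ with $\partial F=c$ on $X$.* For each $p$, choose $v^*$ with $(p,v^*)\notin X$. Put $F_p(v,v^*)=c(p,v)$ for $(p,v)\in X$, and give all other links the value zero.

(c) *If $\partial F=0$ on $X$, then some member of $G$ agrees with $F$ on all literals of the sites in $X$.* For each $p$, the sites $(p,v)$ with $\partial F(p,v)=1$ are even in number and lie outside $X$. Pair them up, and change $F$ on the link joining each pair.

For a $G$-invariant set $T$ of ground atoms, define $T^c$ by
$$\alpha\in T^c\iff F\alpha\in T,\qquad\text{where }\partial F=c\text{ on the sites of }\alpha.\tag{2}$$
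Such an $F$ exists by (b), and its choice is irrelevant by (c). The set $T^c$ is $G$-invariant, $(T^c)^c=T$, and $T\mapsto T^c$ preserves inclusion.

**Lemma A.2.** *For every $G$-invariant $T$, we have $\Gamma_c(T^c)=\Gamma_0(T)^c$.*

*Proof.* Let $U_t$ and $V_t$ be the stages of the bottom-up computations of $\Gamma_0(T)$ and $\Gamma_c(T^c)$, starting from the database facts. All stages are $G$-invariant. We show $V_t=U_t^c$ by induction.

Let $F$ be as in (2). An atom $\alpha$ is a fact of $D_c$ if and only if $F\alpha$ is a fact of $D_{c+\partial F}$. By (a), this holds if and only if $F\alpha$ is a fact of $D_0$. This proves the case $t=0$.

For a ground rule $\rho$, choose $F$ with $\partial F=c$ on all sites of $\rho$. Then $F\rho$ is an instance of the same rule, and this one $F$ serves in (2) for every atom of $\rho$ and of $F\rho$. By the induction hypothesis, $\rho$ fires at step $t+1$ in either computation if and only if $F\rho$ fires in the other. This gives $V_{t+1}\subseteq U_{t+1}^c$.

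Conversely, let $\alpha\in U_{t+1}^c\setminus U_t^c$, and let $F_0$ serve for $\alpha$ in (2). Then $F_0\alpha$ is the head of a rule $\rho$ that fires in the first computation. Choosing $F$ for $\rho$, we get $FF_0\alpha\in V_{t+1}$. Now $\partial(F+F_0)$ vanishes on the sites of $\alpha$. By (c), the atoms $FF_0\alpha$ and $\alpha$ lie in the same $G$-orbit, so $\alpha\in V_{t+1}$. □

Let $J$ be the set $I_G$ of Lemma A.1 for the program $P_{D_0}$. The definition of $I_G$ refers only to inclusion and to the action of $\Gamma$ on $G$-invariant sets. By Lemma A.2, the corresponding set for $P_{D_c}$ is $J^c$. Lemma A.1 therefore gives
$$J^c\text{ is admissible for }P_{D_c},\qquad \mathcal{MD}(P_{D_c})\subseteq J^c.\tag{3}$$

Every permutation of $[n]$ induces an automorphism of $D_0$ that normalizes $G$. It therefore permutes the $G$-invariant admissible sets, and so fixes $J$. Each element is described by a tag from a fixed finite set and at most two indices from $[n]$. Hence the permutations of $[n]$ have at most $K$ orbits on ground atoms, where $K$ depends only on $P$ and $r$. An orbit is determined by a predicate, the tags, and the equalities among the indices. So $J$ is one of at most $2^K$ unions of orbits.

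Now let $c=c_H$. For each union $T$ of orbits, compute a set by (2), using the maps constructed in (b). Keep the results that are admissible for $P_{D_c}$. This takes polynomial time. By (3), it produces a list $\mathcal L$ of admissible sets, one of which contains $\mathcal{MD}(P_{D_c})$. We claim that
$$g\notin\mathcal{MD}(P_{D_c})\iff\exists Z\ \Big(Z\cap Safe(P_{D_c})=\emptyset\ \text{ and }\ g\notin Core(T\setminus Z)\text{ for all }T\in\mathcal L\Big).\tag{4}$$

Suppose that $Z$ exists, and take $T\in\mathcal L$ containing the max-deterministic model. That model is an admissible subset of $T\setminus Z$. It therefore lies in $Core(T\setminus Z)$ and omits $g$.

Conversely, suppose that the model omits $g$, and let $Z$ be the complement of $Safe(P_{D_c})$. For $T\in\mathcal L$, the set $T'=Core(T\setminus Z)$ satisfies $T'\subseteq T\subseteq\Gamma_c(T)\subseteq\Gamma_c(T')$. So $T'$ is an admissible subset of $Safe(P_{D_c})$. By Proposition 1, it omits $g$.

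The right-hand side of (4) is an NP condition: guess $Z$ and, for each $\alpha\in Z$, an admissible set $T_\alpha$ with $\alpha\notin\Gamma_c(T_\alpha)$. □

---

**Theorem 2.** *Every language $L$ is polynomial-time equivalent to a query that is expressible if and only if $L\in{\rm coNP}$. All queries of a complexity class $\mathcal C$ are expressible if and only if $\mathcal C\subseteq{\rm coNP}$.*

*Proof.* Encode a nonempty binary word $w=w_1\cdots w_n$ by the digraph
$$H_w=\{(i,j)\mid i<j\}\cup\{(i,i)\mid w_i=1\}.$$
Given any database $D$ over the vocabulary of Definition 2, take an unknown $t_\ell\in\mathbb F_2$ for each element $\ell$. Impose $t_\ell+t_{\ell'}=1$ for each fact $Opp(\ell,\ell')$, and $t_{\ell_1}+t_{\ell_2}+t_{\ell_3}=0$ for each fact $Lin(\ell_1,\ell_2,\ell_3)$.

Form a digraph on the elements occurring in the first two columns of $Out$. It has an edge $(i,j)$ if there is a fact $Out(i,j,\ell)$ such that $t_\ell=1$ in every solution. Let $word(D)=w$ if this digraph is isomorphic to $H_w$, and let $word(D)$ be the empty word if there is no such $w$. This function is invariant under isomorphism and computable in polynomial time. Put $Q_L=\{D\mid word(D)\in L\}$.

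In $D_c$, the substitution $t_{(x,b)}=1+x+b$ turns these equations into $S_c$. Hence $word(D_r(H_w))=w$ for every $r$. A database with empty relations gives the empty word. So $L$ and $Q_L$ reduce to each other.

If $L\in{\rm coNP}$, then $Q_L$ is expressible by Proposition 1. If a program expresses $Q_L$, choose $r$ for it as in Theorem 1. Then $w\mapsto H_w$ reduces $L$, apart from the empty word, to a coNP set. The statement about $\mathcal C$ follows, because $L\in\mathcal C$ implies $Q_L\in\mathcal C$. □

---

**Theorem 3.** *NP = coNP is equivalent to each of statements 2–5 of the theorem.*

*Proof.* We first record how reductions compose.

**Lemma A.3.** *Let $R$ be a declarative reduction, $P$ a program and $g$ a propositional atom. Then $\{D\mid g\in\mathcal{MD}(P_{R(D)})\}$ is expressible.*

*Proof.* Suppose that the new elements are $d$-tuples. Rename the auxiliary predicates and the constants of the two programs apart. In $P$, replace each variable by $d$ variables and each constant $\kappa$ by $(\kappa,\dots,\kappa)$. Guard each tuple of variables by a predicate listing the new elements and these constant tuples. Define this guard, and equality of tuples, by nonrecursive rules on top of $R$. By splitting, the PSMs of the combined program on $D$ correspond to those of $P_{R(D)}$, preserving inclusion and the value of $g$. □

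(2 ⇒ 1). The forbidden triples of $D_r(H)$ form a 3-CNF formula that is satisfiable if and only if $H$ is 3-colourable. The reduction of Garey et al. (1976) turns a 3-CNF formula into a graph that is 3-colourable if and only if the formula is satisfiable. It uses three special vertices, one vertex for each literal, and a fixed gadget for each clause. Its vertices can be named by a constant tag and at most three literals, and its edges are defined by nonrecursive rules. So it is declarative, and it does not depend on $r$.

If 3-colourability is expressible, Lemma A.3 thus gives one program that, for every $r$, accepts $D_r(H)$ exactly when $H$ is 3-colourable. Theorem 1, with $r$ large enough, puts 3-colourability in coNP.

(1 ⇒ 4). If NP = coNP, then $\Theta_2^p={\rm coNP}$, and Proposition 1 applies.

The implications 4 ⇒ 5 and 3 ⇒ 2 are immediate, and 5 ⇒ 3 follows from Proposition 1. □

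**Corollary 1.** *Unless NP = coNP, no declarative reduction maps 3-colourability to ideal acceptance in the stated frameworks.*

*Proof.* For AFs, apply Lemma A.3 to program (1), with a rule deriving $g$ from acceptance of the designated argument. Theorem 3 then applies.

For the other kinds, the rule for $X$ in $P_\Delta$ has as its body a conjunction of clauses with at most two literals. Each clause is determined by an interaction, its source and its target. Keep the first rule of (1), with $X$ ranging over all elements of the framework. For each type of clause, add a rule deriving $\mathit{def}(X)$ from the negations of its literals. For instance, the clause $\neg\beta\vee{\bf s}(\beta)$ of a necessary support gives
$$\mathit{def}(X)\leftarrow sup(B),\ target(B,X),\ source(B,Y),\ acc(B),\ \neg acc(Y).$$
This fixed program imposes on $acc$ the equations of $P_\Delta$. Neither program has positive cycles, so their PSMs correspond, and the same argument applies. □

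---

**Theorem 4.** *Capturing $\Theta_2^p$ on ordered databases, NP-hardness of ideal acceptance, and its $\Theta_2^p$-hardness are equivalent. All hold under the stated circuit hypothesis.*

*Proof.* The following routine translation lets us work with programs in place of AFs.

**Lemma A.4.** *Deciding $g\in\mathcal{MD}(P)$, for finite ground programs $P$, reduces to ideal acceptance in polynomial time.*

*Proof.* Unroll the computation of $\Gamma$ for as many stages as there are atoms. For each atom $a$, this gives an acyclic AND/OR circuit $C_a$ over the literals $\neg b$ that decides $a\in\Gamma(T)$. Consider a three-valued assignment with true atoms $T$ and non-false atoms $U$. Then $C_a$ is true if and only if $a\in\Gamma(U)$, and non-false if and only if $a\in\Gamma(T)$. So the solutions of the equations $a=C_a$ are the PSMs.

Rewrite the circuits with NOR gates, and identify the output gate of $C_a$ with $a$. Regard each gate as an argument attacked by its inputs. The value of every other gate is a function of the values of the atoms, and deciding more atoms preserves decided gates. Hence the complete extensions correspond to the PSMs, preserving inclusion and the value of $g$. □

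We also use the following remark. The PSMs of a disjoint union of programs form the product of their ordered sets of PSMs. Adding nonrecursive rules for a fresh atom does not change this ordered set. So conjunctions and disjunctions of instances can be combined into one instance.

(1 ⇒ 2). Encode formulas as ordered databases, ground the program expressing satisfiability, and apply Lemma A.4.

(2 ⇒ 3). List the polynomially many sequences of oracle answers that make a $\Theta_2^p$ machine accept a given input. The input is accepted if and only if one of them is correct. This condition has the form "for some $i$, $\varphi_i$ is satisfiable and $\psi_i$ is unsatisfiable". Use the assumption for each $\varphi_i$ and Proposition 1 for each $\psi_i$. Combine the instances by the remark, and apply Lemma A.4.

(3 ⇒ 1). On ordered databases, stratified programs compute all polynomial-time mappings (see Dantsin et al. 2001). So the reduction to ideal acceptance is declarative, and Lemma A.3 applies with program (1). Proposition 1 gives the converse inclusion.

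For the last statement, let $\varphi$ be a CNF formula with at least one variable and no empty clause. Add the clause $x\vee\bar x$ for each variable $x$. Take a rule $C\leftarrow\ell$ for each literal $\ell$ of each clause $C$, treating $\bar x$ as an atom, together with
$$x\leftarrow\neg\bar x,\neg bad\qquad \bar x\leftarrow\neg x,\neg bad\qquad bad\leftarrow\neg bad,\neg ok\qquad ok\leftarrow\textstyle\bigwedge_C C.$$
The atom $bad$ is never true. If it is undecided, then so is every atom. If it is false, then $ok$ is true, and the PSM is a total satisfying assignment. Each satisfying assignment arises in this way. Thus $ok$ is in the max-deterministic model if and only if $\varphi$ has exactly one satisfying assignment.

Under the stated hypothesis, Klivans and van Melkebeek (2002) give a deterministic polynomial-time algorithm mapping a formula to a list of formulas with the following property. If the input is unsatisfiable, then so are all outputs. Otherwise some output has exactly one satisfying assignment. Put the outputs in CNF, preserving the number of solutions, and take the disjunction of the corresponding programs. Lemma A.4 gives statement 2. □

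**Corollary 2.** *If the expressible queries are those of a complexity class, then ${\rm NP}\subseteq{\rm coNP/poly}$.*

*Proof.* By Theorem 2, the class lies in coNP. Ideal acceptance is expressible by (1), so it is in coNP. By the preceding construction, so is unique satisfiability. The reduction of Valiant and Vazirani (1986) produces a list as above with high probability. Amplify it and fix its random bits as advice. Since coNP is closed under polynomial disjunctions, SAT is in coNP/poly. □

---

**Theorem 5.** *For some oracle $A$, ideal acceptance in AFs with oracle $A$ is not ${\rm NP}^A$-hard under deterministic polynomial-time many-one reductions querying $A$.*

*Proof.* The language is $\{1^n\mid A\cap\{0,1\}^n\ne\emptyset\}$. We defeat the reductions one at a time. Let $A_0$ be the finite oracle built so far. Choose $n$ large and beyond all lengths already fixed. Let $m\ge n$ be a polynomial bound on the running time of the current reduction on $1^n$. With oracle $A_0$, it outputs a framework of size at most $m$ and a node $g$.

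We shall add a set $W\subseteq\{0,1\}^n$ that avoids the queries of the reduction, and then fix the oracle on all lengths up to $m$. If $g$ is true in the ideal labelling for $A_0$, take $W=\emptyset$. Otherwise we need a nonempty $W$ for which $g$ is still not true.

A *certificate* is a labelling $\lambda$ that is admissible for $A_0\cup W'$, for some $W'\subseteq\{0,1\}^n$. Let $Y(\lambda)$ and $Z(\lambda)$ be the sets of $n$-bit strings read by its true and its false oracle nodes, respectively. They are disjoint and have at most $m$ members each. A certificate is admissible for $A_0\cup W$ exactly when $Y(\lambda)\subseteq W$ and $Z(\lambda)\cap W=\emptyset$.

We build a set $X$ of strings to be kept out of $W$, starting with the queries of the reduction. For each node and each Boolean value that it takes in some labelling admissible for $A_0$, select one such labelling and add its set $Z$ to $X$.

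Put $K=6m^3$. For an oracle node $v$ with $n$ inputs, let $\mathcal K_v$ be the set of certificates in which $v$ is true and whose set $Y$ avoids the current $X$. Suppose that some $\mathcal K_v$ is nonempty but has no $K$ members with pairwise disjoint sets $Y$. Take a maximal family of members with pairwise disjoint sets $Y$, and add these sets to $X$. This makes $\mathcal K_v$ empty. After at most $m$ repetitions, every nonempty $\mathcal K_v$ has $K$ such members. For large $n$,
$$|X|\le m+2m^2+m^2K<2^n.$$

For each nonempty $\mathcal K_v$, pick two of these $K$ members independently and uniformly. There are at most $2m$ picks. For any two of them, the set $Y$ of the first meets the set $Z$ of the second with probability at most $m/K$. The two picks for $v$ coincide with probability $1/K$. Since $(4m^3+m)/K<1$, some outcome avoids all these events.

Let $W$ be the union of the picked sets $Y$. If there are no picks, let $W$ consist of one $n$-bit string outside $X$. Then $W$ is nonempty and avoids $X$, and all picks are admissible for $A_0\cup W$.

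Let $\lambda$ be the ideal labelling for $A_0\cup W$. Suppose that an oracle node $v$ with $n$ inputs is true in $\lambda$. Then $\lambda\in\mathcal K_v$, so $v$ has two picks. Their sets $Y$ are disjoint, so they read different strings at $v$. One of them therefore contradicts $\lambda$, which is impossible. Hence $Y(\lambda)=\emptyset$, and $\lambda$ is admissible for $A_0$.

If a labelling admissible for $A_0$ contradicted $\lambda$, then so would one of the labellings selected at the start. These remain admissible for $A_0\cup W$, so this is impossible too. Thus $\lambda$ is contained in the ideal labelling for $A_0$, and $g$ is not true in $\lambda$. □

---

**Theorem 6.** *Max-deterministic models of finite programs with function symbols define exactly the $\Sigma^1_1(\mathcal O)$ sets. Ideal extensions of computable AFs lie in this class and can be complete for it.*

*Proof.* For a computable ground program, $\Gamma(T)$ is recursively enumerable in $T$, uniformly. So admissibility is arithmetical, and $Safe(P)$ is $\Pi^1_1$ and hence computable from $\mathcal O$. By Proposition 1, an atom is in $\mathcal{MD}(P)$ if and only if it belongs to some admissible $T\subseteq Safe(P)$. This is a $\Sigma^1_1(\mathcal O)$ condition. The same argument applies to a computable AF with $\Gamma(T)=A\setminus Def(T)$, since Lemma A.1 uses only that $\Gamma$ reverses inclusion.

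For the converse we use Kleene's normal forms (see Sacks 1990). There is a uniformly computable sequence of nonempty trees $U_e\subseteq\mathbb N^{<\omega}$ such that
$$W=\{e\mid U_e\text{ has no infinite branch}\}$$
is $\Pi^1_1$-complete. For each $X\in\Sigma^1_1(\mathcal O)$ there is a computable relation $R$ with
$$n\in X\iff\exists f\,\forall m\ R(n,f{\restriction}m,\chi_W{\restriction}m),$$
where $\chi_W$ is the characteristic function of $W$.

Let $V_n$ be a uniformly computable nonempty tree whose infinite branches are the triples $(f,\chi,h)$ such that:

- $\chi$ is binary, and $R(n,f{\restriction}m,\chi{\restriction}m)$ holds for all $m$;
- whenever $\chi(e)=0$, the sequence $j\mapsto h(\langle e,j\rangle)$ is an infinite branch of $U_e$.

Such a tree exists because any violation shows on a finite prefix. A node of $V_n$ *claims* $e$ if it specifies $\chi(e)=1$. An infinite branch has all its claims in $W$ exactly when $\chi=\chi_W$. Hence $n\in X$ if and only if $V_n$ has an infinite branch all of whose claims are in $W$.

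Build a computable AF with arguments $a_\sigma$ and $b_\sigma$ for each node $\sigma$ of the disjoint union of all these trees. Its attacks are as follows:

- $b_\sigma$ attacks itself and $a_\sigma$;
- $a_\tau$ attacks $b_\sigma$ whenever $\tau$ is a child of $\sigma$;
- $a_\sigma$ and $a_{root(U_e)}$ attack each other whenever a node $\sigma$ of some $V_n$ claims $e$.

No admissible set contains any $b_\sigma$. An admissible set containing $a_\sigma$ must therefore contain $a_\tau$ for some child $\tau$ of $\sigma$. Conversely, the arguments $a_\sigma$ along any infinite branch form an admissible set. So $a_{root(U_e)}$ belongs to an admissible set if and only if $e\notin W$.

It follows that, for $\sigma\in V_n$, no admissible set attacks $a_\sigma$ if and only if all claims of $\sigma$ are in $W$. By Lemma A.1, the argument $a_{root(V_n)}$ is in the ideal extension if and only if $n\in X$. Taking $X$ complete for $\Sigma^1_1(\mathcal O)$ proves the statement about AFs.

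Finally, every computable relation on numerals is defined by the least model of a finite negation-free program (see Dantsin et al. 2001). Define in this way the arguments, the attacks, and the relation $root$ pairing $n$ with $a_{root(V_n)}$. Add program (1) and the rule $q(N)\leftarrow root(N,Y),acc(Y)$. By splitting, the resulting program defines $X$. □
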